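\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Tf}{\widetilde{T}}
\newcommand{\Tm}{T_{max}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Risk Bounds for CART Grown and Pruned on the Same Sample:\\ an Iterated Logarithm per Leaf}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CART usually grows and prunes its tree on the same $n$ observations. Existing risk bounds charge this reuse a factor $\log n$ per leaf, which is the price of a search over all trees. We prove that greedy growth with axis-parallel splits costs only $\log\log n$ per leaf in fixed dimension. This holds for every distribution, and simultaneously for pruned subtrees of every size, depth and shape. Under a margin condition with parameter $h$, in any dimension $d$, the linear pruning penalty is valid at temperatures of order $h^{-1}\log(d\log n/h)$. For class probability trees and Gaussian regression trees in fixed dimension, a temperature of order $\log\log n$ is enough. For class probability trees we show that no choice of temperature avoids this factor. The improvement is specific to greedy growth: the exact minimizer of the same penalized criterion needs a temperature of order $\log n$.
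\end{abstract}

\noindent{\it Keywords}: Classification, CART, Greedy Growth, Pruning, Margin, Iterated Logarithm.\\
{\it MSC classification}: 62G08, 62H30.

\section{Introduction}

The CART method of Breiman, Friedman, Olshen and Stone \cite{BFOS} has three steps. A deep tree $\Tm$ is grown by taking at each node the split that most reduces an impurity. This tree is pruned by minimizing the training error plus the linear penalty
\begin{equation}\label{pen}
\alpha\,\frac{|\Tf|}{n},
\end{equation}
where $|\Tf|$ is the number of leaves of the subtree $T$. The temperature $\alpha$ is then chosen on a test sample or by cross-validation. We consider the test sample version, and ask how much is lost by growing and pruning on the same observations.

Gey \cite{Gey} validated the penalty \eqref{pen} for classification under a margin condition with parameter $h$, for two methods. In method M1, growing and pruning use independent samples, and the remainder in the oracle inequality is of order $|\Tf|/(hn)$. Method M2, the one used in practice, has a single sample. Its remainder carries an extra factor $V\log(n/V)$, where $V$ is the VC-dimension of the splits, and the loss is measured on the design points.

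This logarithm comes from a union bound over all the trees that can be drawn on the sample. It also appears in the analyses of pruning by Nobel \cite{Nob}, Gey and N\'ed\'elec \cite{GN} and Klusowski \cite{Klu}, and in the bounds for greedy trees of Klusowski and Tian \cite{KT} and of Xu, Cai and Tan \cite{XCT}. The cost per leaf is thus no better than the cost $\log(nd)$ obtained for globally optimal trees in dimension $d$ by Gey and Mary-Huard \cite{GM} and by Xu, Ghosh and Tan \cite{XGT}. Indeed, it is argued in \cite{GM} that the subtrees produced by CART ought to be penalized like the outcome of an exhaustive search.

There are reasons to doubt this. On pure noise, the best single split has a gain of order $\log\log n$, by the theorem of Darling and Erd\H{o}s \cite{DE} (see \cite{CKT} for its use on trees). It has also been observed that more extensive search can hurt prediction \cite{QC}. But the calculation for one split cannot simply be repeated, since every node below the root has been selected with the observations it contains. The degrees of freedom of whole greedy trees have instead been studied by simulation \cite{Ye,Jan}.

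We prove that the iterated logarithm is the right cost per leaf for the whole tree. The main tool is a distribution-free deviation bound that is linear in $|\Tf|$ and involves no other feature of $T$. Linearity is what the penalty \eqref{pen} requires. It is also the main difficulty, because a leaf may have as many as $|\Tf|-1$ ancestors and its observations take part in the choice of each of their splits. The bound has three consequences.
\begin{itemize}
\item For method M2 under the margin condition, the factor $V\log(n/V)$ can be replaced by $\log d+\log\log n+\log(1/h)$, and the bound holds for the true excess risk.
\item For quadratic pruning criteria in fixed dimension, the penalty can have the order of the Hannan--Quinn criterion \cite{HQ}, rather than that of BIC. For class probability trees this order is optimal, even if the temperature is chosen by an oracle.
\item At such temperatures, minimizing the penalized criterion over all trees can be worse than CART by a factor $n^{1-o(1)}$.
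\end{itemize}
As in \cite{Gey}, the benchmark is the collection of pruned subtrees of $\Tm$. The approximation properties of $\Tm$ are not studied here.

Section \ref{sec:cart} recalls the algorithm and Section \ref{sec:not} fixes the notation. The results are in Section \ref{sec:risk}: Theorem \ref{th:main} concerns the whole procedure, Theorem \ref{th:dev} is the deviation bound, and Theorems \ref{th:quad} and \ref{th:low} are the upper and lower bounds for quadratic criteria. Section \ref{sec:ccl} lists what remains open, and Section \ref{sec:proofs} contains the proofs.

\section{Classification with CART}\label{sec:cart}

\subsection{Binary classification}

Let $(X,Y)\in\R^d\times\{0,1\}$ have an arbitrary distribution $\PP$. Put $\eta(x)=\PP(Y=1\mid X=x)$ and $f^*=\one_{\eta\ge1/2}$. The loss of a classifier $f$ is
$$l(f^*,f)=\PP(f(X)\ne Y)-\PP(f^*(X)\ne Y)=\E\big[|2\eta(X)-1|\,\one_{f(X)\ne f^*(X)}\big].$$
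We observe a learning sample $\Ll$ of $n\ge16$ independent copies of $(X,Y)$, and an independent test sample of size $n_t$. The misclassification rate of $f$ on $\Ll$ is denoted by $\PP_n(f)$.

\subsection{Greedy trees}

A \emph{box} is a product of $d$ intervals. A split $(j,u)$ divides a box $t$ into the left child $t_u=t\cap\{x^j\le u\}$ and the right child $t\setminus t_u$. A node containing $a$ observations of one class and $b$ of the other has impurity
$$I(a,b)=\frac{ab}{a+b}\qquad\text{or}\qquad I(a,b)=(a+b)\log(a+b)-a\log a-b\log b,$$
according to whether the Gini index or the entropy is used, with $I(0,0)=0$. If $t$ has counts $(A,B)$ and $t_u$ has counts $(a,b)$, the \emph{gain} of the split is
\begin{equation}\label{gain}
I(A,B)-I(a,b)-I(A-a,B-b).
\end{equation}
This is a nonnegative convex function of $(a,b)$. It vanishes when a child is empty or when the two children have the same class proportions.

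\begin{definition}\label{def:greedy}
A split $(j,s)$ is \emph{greedy} if both children contain observations and, among the thresholds with this property on coordinate $j$, $s$ maximizes the gain. Ties are broken in favor of the fewest observations in the left child. A tree is greedy if all its splits are.
\end{definition}

Throughout, $\Tm$ is any greedy tree with root $\R^d$ built from $\Ll$, possibly with independent randomization. The choice of the coordinate, the position of the threshold between two consecutive observations and the stopping rule are all arbitrary. The \emph{standard tree} takes the best coordinate at each node, and stops at nodes that are pure or cannot be split.

\subsection{Pruning and final selection}

Write $T\preceq\Tm$ if $T$ is a pruned subtree of $\Tm$. Let $\Tf$ be the set of its leaves, $\F_T$ the set of classifiers that are constant on each leaf, and $\hat f_T$ a minimizer of $\PP_n$ over $\F_T$. For $\alpha\ge0$, $T_\alpha$ is the smallest minimizer over $T\preceq\Tm$ of
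\begin{equation}\label{crit}
\PP_n(\hat f_T)+\alpha\frac{|\Tf|}{n}.
\end{equation}
The trees $T_\alpha$ form a nested sequence of $K\le n$ distinct trees, which the pruning algorithm of \cite{BFOS} computes. The final classifier $\tilde f$ is the one among the $\hat f_{T_\alpha}$ that makes the fewest errors on the test sample.

\section{Notations and Assumptions}\label{sec:not}

\subsection{Notations}

The letter $C$ denotes absolute constants whose value may change from line to line. The cost per leaf is measured by
$$\kappa(0)=d\log(d\log n),\qquad \kappa(\gamma)=\min\Big\{\log\frac{d\log n}{\gamma},\ \kappa(0)\Big\}\quad(0<\gamma\le1).$$
These quantities are at least $1$. For fixed $d$ they are of order $\log\log n$, uniformly in $\gamma$.

We also consider two quadratic problems. In both, $\mathcal G_T$ is the space of real functions that are constant on the leaves of $T$, $\hat\eta_T\in\mathcal G_T$ averages the responses in each leaf, and $T^q_\alpha$ minimizes over $T\preceq\Tm$ the criterion
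\begin{equation}\label{critq}
\frac1n\sum_{i=1}^n\big(Y_i-\hat\eta_T(X_i)\big)^2+\alpha\frac{|\Tf|}{n}.
\end{equation}
\begin{description}
\item[Class probabilities.] The data are those of Section \ref{sec:cart}, and $\|g\|^2=\E[g(X)^2]$. Then \eqref{critq} is pruning with the Gini index.
\item[Gaussian regression.] The $X_i\in\R^d$ are fixed, and $Y_i=\eta(X_i)+\xi_i$ with $\eta$ arbitrary and the $\xi_i$ independent and standard Gaussian. The gain in Definition \ref{def:greedy} is the decrease of the residual sum of squares, and $\|g\|^2=n^{-1}\sum_i g(X_i)^2$.
\end{description}

\subsection{Margin assumptions}

For $0<h\le1$ let $\psi(h)=\PP(|2\eta(X)-1|<h)$. Every classifier satisfies
\begin{equation}\label{margin}
h\,\PP(f(X)\ne f^*(X))\le l(f^*,f)+h\psi(h).
\end{equation}
The margin condition of Massart and N\'ed\'elec \cite{MN}, on which \cite{Gey} relies, is $\psi(h)=0$. The condition of Mammen and Tsybakov \cite{MT} is $\psi(h)=O(h^a)$ for some $a>0$. We assume neither, and keep $\psi$ in the bounds.

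\section{Risk Bounds}\label{sec:risk}

We state the result for the whole procedure first, and then the results on its separate steps.

\begin{theorem}\label{th:main}
For every distribution $\PP$ and all $h,\eps\in(0,1]$,
\begin{align*}
\E\big[l(f^*,\tilde f)\big]\le{}&(1+\eps)\,\E\left[\min_{T\preceq\Tm}\left\{\min_{f\in\F_T}l(f^*,f)+C\,\frac{\kappa(\eps h)}{\eps}\,\frac{|\Tf|}{hn}\right\}\right]\\
&+C\,\frac{\E[\log(2K)]}{\eps hn_t}+C\eps h\psi(h).
\end{align*}
\end{theorem}

\paragraph{Comparison of the methods} Suppose that $\psi(h)=0$. The bound then has the form obtained in \cite{Gey} with an independent pruning sample, with one extra factor that is at most $\log(d\log n/(\eps h))$. The leading constant can be taken arbitrarily close to $1$.

\paragraph{Role of the dimension} For a fixed margin, the cost per leaf is $\log d+\log\log n$ in every dimension, against $\log d+\log n$ in \cite{GM,XGT}. The choice of a variable is still paid in full, in agreement with the simulations of \cite{GM}. The choice of a threshold is exponentially cheaper.

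\paragraph{Role of the margin} In fixed dimension, $\kappa(\eps h)=O(\log\log n)$ however small $h$ is. Under the Mammen--Tsybakov condition, the value of $h$ suited to trees with $k$ leaves therefore gives a pruning remainder of order $(k\log\log n/n)^{(1+a)/(2+a)}$. The procedure uses neither $h$ nor $a$.

\paragraph{The test sample} The term $\log K$ is the same as in \cite{Gey}. The proof is unchanged if only the temperatures $1,2,4,\dots$ are compared on the test sample. Then $K\le 2+\log_2n$, and $n$ enters the numerators only through $\log\log n$.

\subsection{Deviations on a greedy partition}

All the upper bounds follow from the next result. Fix a Borel set $D\subset\R^d$ and a label $c\in\{0,1\}$. For a box $v$, let $p_v=\PP(X\in v\cap D,\,Y=c)$ and let $\hat p_v$ be the corresponding frequency in $\Ll$. Define
$$H(T)=\sum_{v\in\Tf}\big(\sqrt{\hat p_v}-\sqrt{p_v}\big)^2,\qquad
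\Phi_\gamma(T)=\sum_{v\in\Tf}\big(|\hat p_v-p_v|-\gamma(\hat p_v+p_v)\big)_+ .$$

\begin{theorem}\label{th:dev}
There is an absolute constant $C_1$ such that, for all $\PP$, $D$, $c$ and $\gamma\in(0,1]$,
\begin{align*}
(i)&\qquad \E\Big[\max_{T\preceq\Tm}\big(nH(T)-C_1\kappa(0)|\Tf|\big)_+\Big]\le1,\\
(ii)&\qquad \E\Big[\max_{T\preceq\Tm}\big(n\gamma\Phi_\gamma(T)-C_1\kappa(\gamma)|\Tf|\big)_+\Big]\le1.
\end{align*}
In Gaussian regression, $(i)$ holds with $nH(T)=\sum_{v\in\Tf}\big(\sum_{X_i\in v}\xi_i\big)^2/\#\{i:X_i\in v\}$.
\end{theorem}

For a partition fixed in advance, $\E[nH(T)]\le|\Tf|$. Thus a greedy partition behaves like a fixed one up to the factor $\kappa$.

\subsection{Validation of the pruning algorithm}

\begin{proposition}\label{pr:prune}
Let $h\in(0,1]$ and $\theta\in(0,1/2]$. There is a random variable $\Upsilon\ge0$ with $\E[\Upsilon]\le4$ such that, for all $\alpha\ge96\,C_1\kappa(\theta h)/(\theta h)$,
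$$(1-\theta)\,l(f^*,\hat f_{T_\alpha})\le\min_{T\preceq\Tm}\left\{(1+\theta)\min_{f\in\F_T}l(f^*,f)+2\alpha\frac{|\Tf|}{n}\right\}+2\theta h\psi(h)+\frac{16\Upsilon}{\theta hn}.$$
\end{proposition}

No argument that ignores how the tree is grown can give this result.

\begin{proposition}\label{pr:erm}
Let $X$ be uniform on $[0,1]$ and $\eta\equiv1/4$. Let $\check f_\alpha$ be the classifier obtained by minimizing \eqref{crit} over \emph{all} trees. If $\alpha\ge2$ and $r=\lfloor2\alpha\rfloor+1\le n$, then
$$\E\big[l(f^*,\check f_\alpha)\big]\ge\frac{4^{-r}}{8r(r+1)}.$$
\end{proposition}

In this example take $\alpha=C\log\log n$. Proposition \ref{pr:prune}, with $T$ the root, shows that CART has risk $O(\log\log n/n)$. The exact minimizer of the same criterion has risk at least $(\log n)^{-C'}$, and needs $\alpha$ of order $\log n$ to reach any polynomial rate.

\subsection{Quadratic criteria and optimality of the bounds}

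\begin{theorem}\label{th:quad}
For class probabilities and for Gaussian regression, if $\theta\in(0,1/2]$ and $\alpha\ge18\,C_1\kappa(0)/\theta$, then
$$(1-\theta)\,\E\big\|\hat\eta_{T^q_\alpha}-\eta\big\|^2\le\E\left[\min_{T\preceq\Tm}\left\{(1+\theta)\min_{g\in\mathcal G_T}\|g-\eta\|^2+2\alpha\frac{|\Tf|}{n}\right\}\right]+\frac{18}{\theta n}.$$
\end{theorem}

The factor $\log\log n$ cannot be removed by a better choice of the temperature.

\begin{theorem}\label{th:low}
Let $k=k_n$ be integers with $1\le k\le n^{1/5}$. There are distributions on $\R^2\times\{0,1\}$, depending on $n$, for which the standard Gini tree has both of the following properties with probability tending to $1$.
\begin{itemize}
\item Some $T\preceq\Tm$ with $3k$ leaves satisfies $\min_{g\in\mathcal G_T}\|g-\eta\|=0$.
\item For every $\alpha\ge0$, $\displaystyle\big\|\hat\eta_{T^q_\alpha}-\eta\big\|^2\ge\frac{k\log\log n}{400\,n}$.
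\end{itemize}
\end{theorem}

Since Theorem \ref{th:quad} is deduced from Theorem \ref{th:dev}$(i)$, the order $|\Tf|\log\log n$ is optimal there as well.

\subsection{Final selection}

The last step is covered by a variant of the hold-out bound of Blanchard and Massart \cite{BM}.

\begin{proposition}\label{pr:test}
For $h\in(0,1]$ and $\theta\in(0,1/2]$,
$$(1-\theta)\,\E\big[l(f^*,\tilde f)\mid\Ll\big]\le(1+\theta)\min_{\alpha}l(f^*,\hat f_{T_\alpha})+2\theta h\psi(h)+\frac{2\log(2K)}{\theta hn_t}.$$
\end{proposition}

\section{Concluding Remarks}\label{sec:ccl}

In fixed dimension, growing and pruning on the same sample costs at most $\log\log n$ per leaf, and exactly this order for pruning with the Gini index. Three limitations should be kept in mind.
\begin{itemize}
\item The lower bound concerns criterion \eqref{critq}. For criterion \eqref{crit} with a fixed margin, we do not know whether a temperature independent of $n$ is enough.
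\item Without a margin, the cost is $d\log(d\log n)$. This improves on $\log(nd)$ only when $d$ is small compared with $\log n/\log\log n$. We do not know whether the leading factor $d$ is needed.
\item The constants given by the proofs are very large. The results determine orders of magnitude and do not provide a calibration of $\alpha$.
\end{itemize}

\section{Proofs}\label{sec:proofs}

The proof of Theorem \ref{th:dev} runs as follows. If the leaves of a greedy tree show large deviations, we modify the sample so as to reduce them, which leads to a much more likely configuration. We then show that the tree can be recovered from the modified sample and a short message, so that few trees lead to the same configuration. The modification is a switching argument of the kind used in combinatorial enumeration \cite{McK}. The idea of counting only the nearly optimal choices of an algorithm appears in \cite{Fre,LB}.

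Put $N=2n$, or $N=n$ in Gaussian regression, and
$$L=\max\{10^6,\lceil2d\log N\rceil\},\qquad\zeta=L^{-6},\qquad Q=L^{18}.$$
Then $d\le L$, $N\le e^{L/2}$ and $\log L\le C\log(d\log n)$. Boxes cut out at most $N^{2d}\le e^L$ subsets of any $N$ points.

\subsection{Near-maxima of a random walk}

The first lemma says that a random walk has few well-separated near-maxima, whatever its drift.

\begin{lemma}\label{lem:peak}
Let $m\le N$. Let $\xi_1,\dots,\xi_m$ be independent, either all Bernoulli$(1/2)$ or all standard Gaussian, and put $W(r)=\xi_1+\dots+\xi_r$. Let $\mathcal R\subset\{0,\dots,m\}$. For $r\in\mathcal R$ let $Z(r)=\varphi_r(W(r))$, where the $\varphi_r:\R\to\R$ are deterministic and
\begin{equation}\label{slope}
\varphi_r(b')-\varphi_r(b)\ge b'-b\qquad\text{for all }b\le b'.
\end{equation}
Fix an integer $\ell\ge L^{12}$, and call $r\in\mathcal R$ a \emph{peak} if
$$Z(r')\le Z(r)+\zeta\sqrt{|r'-r|\vee\ell}\qquad\text{for all }r'\in\mathcal R.$$
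With probability at least $1-2e^{-L^3}$, at most $L^{20}$ of the intervals $[i\ell,(i+1)\ell)$, $i\in\mathbb Z$, contain a peak. The same holds if \eqref{slope} is satisfied by all the $-\varphi_r$ instead.
\end{lemma}

\begin{proof}
The last assertion follows from the first on replacing $\xi_i$ by $1-\xi_i$, or by $-\xi_i$. Put $q=L^3$ and $\Gamma=13\sqrt q$. Call $\xi$ \emph{regular} if, for every $w$, each sum of $w$ consecutive steps is within $L^2\sqrt w$ of its mean. This fails with probability at most $2N^2e^{-L^4/2}\le e^{-L^3}$.

Call a tuple $\mathbf a=(a_1<\dots<a_q)$ \emph{marked} if its entries are multiples of $\ell$, at mutual distance at least $200q\ell$, and each $[a_i,a_i+\ell)$ contains a peak. The intervals $[a_i,a_i+\ell]$ are its \emph{blocks}, and $U$ is their union. We bound the expected number of marked tuples.

\smallskip\noindent\emph{Step 1: lowering the walk away from $U$.} Let $\xi$ be regular and $\mathbf a$ marked. For each $i<q$ and each $j\ge0$ with $2^{j+2}\ell\le a_{i+1}-a_i-\ell$, put $w=2^j\ell$ and $\delta=\lceil\Gamma\zeta\sqrt w\,\rceil$. Since $\zeta\sqrt w\ge1$, we have $\delta\le2\Gamma\zeta\sqrt w\le\sqrt w$. Decrease by $\delta$ the sum of the steps with index in the first of the ranges
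$$(a_i+\ell+w,\ a_i+\ell+2w],\qquad(a_{i+1}-2w,\ a_{i+1}-w],$$
and increase by $\delta$ the sum over the second. For Bernoulli steps this is done by flipping any $\delta$ suitable steps, and for Gaussian steps by shifting each step by $\delta/w$. All these ranges are disjoint, and there are at most $2qL$ of them.

The new walk $W'$ equals $W$ on $U$. Let $r\in[a_1,a_q]$ be at distance $x\ge2\ell$ from $U$, and take the largest $j$ with $2^{j+1}\ell\le x$, so that $2^j\ell>x/4$. The two corresponding ranges lie on opposite sides of $r$, and no pair of ranges raises the walk. Hence
\begin{equation}\label{lower}
W'(r)\le W(r)-\tfrac12\Gamma\zeta\sqrt x .
\end{equation}

Let $S_{\mathbf a}$ be the set of all the sequences obtained in this way. We claim that
\begin{equation}\label{cost}
\mathbb P(\xi\text{ is regular and }\mathbf a\text{ is marked})\le e^q\,\mathbb P(\xi\in S_{\mathbf a}).
\end{equation}
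In the Bernoulli case, a range with $p$ suitable steps can be modified in $\binom p\delta$ ways, and a modification can be undone in at most $\binom{w-p+\delta}\delta$ ways. The number $p$ is determined by the modified sequence, and $|p-w/2|\le L^2\sqrt w$. The ratio of the second count to the first is at most
$$\Big(\frac{w-p+\delta}{p-\delta}\Big)^\delta\le\Big(\frac{1+4L^2/\sqrt w}{1-4L^2/\sqrt w}\Big)^\delta\le e^{12L^2\delta/\sqrt w}\le e^{24\Gamma\zeta L^2}.$$
In the Gaussian case, the ratio of the old density to the new one on a range is at most $\exp\{\delta(L^2\sqrt w+\delta)/w\}$, which satisfies the same bound. As $2qL\cdot24\Gamma\zeta L^2\le q$, double counting or a change of variables gives \eqref{cost}.

\smallskip\noindent\emph{Step 2: each sequence belongs to at most $(N+1)^2L^{11q}$ of the sets $S_{\mathbf a}$.} Given a sequence in $S_{\mathbf a}$, we know $Z'(r)=\varphi_r(W'(r))$. Specify $a_1$ and $a_q$. It is enough to show that, while some entry is unknown, a new entry can be specified by one choice among $L^{11}$.

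Let $a$ be an unknown entry, $a^*$ the nearest known one, and $\rho=|a-a^*|$. Let $\mu$ be the power of two in $(\rho/(40q),\rho/(20q)]$, so that $\mu>5\ell$. Each of $[a-\rho/2,a)$ and $(a,a+\rho/2]$ contains at least $10q$ points of the grid $a^*+\mu\mathbb Z$. At most $3q$ grid points are at distance less than $\mu$ from $U$. We can therefore choose a window $[p,p']\subset[a-\rho/2,a+\rho/2]$ that contains $a$ and whose ends are grid points at distance at least $\mu$ from $U$. This window lies in $[a_1,a_q]$ and contains no known entry. Each block is either inside it or at distance at least $\mu$ from it.

Let $\hat r$ be the first maximizer of $Z'$ on $\mathcal R\cap[p,p']$, and let $x$ be its distance from $U$. Suppose that $x\ge2\ell$. If the block nearest to $\hat r$ is inside the window, let $r$ be a peak of that block; then $|\hat r-r|\le2x$. Otherwise $x\ge\mu$, and we let $r$ be a peak of the block of $a$; then $|\hat r-r|\le\rho<40qx$. In both cases $r$ is in the window, and \eqref{slope} and \eqref{lower} give
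$$Z'(\hat r)\le Z(r)+\zeta\sqrt{40qx}-\tfrac{13}2\zeta\sqrt{qx}<Z(r)=Z'(r).$$
This is impossible. So $x<2\ell<\mu$, and the block nearest to $\hat r$ is inside the window. Its left end is an unknown entry, and is one of at most five multiples of $\ell$ determined by $\hat r$.

There are at most $q$ choices for $a^*$, $L$ for $\mu$, and $121q$ for each of $p$ and $p'$. Finally $5\cdot121^2q^3L\le L^{11}$.

\smallskip\noindent\emph{Step 3: conclusion.} By Steps 1 and 2, the expected number of marked tuples on the regular event is at most $e^q(N+1)^2L^{11q}\le L^{12q}$. If more than $L^{20}\ge200qL^{16}$ intervals contain a peak, then $L^{16}$ of them have the same index modulo $200q$. There are then at least $\binom{L^{16}}q\ge L^{13q}$ marked tuples. Markov's inequality ends the proof.
\end{proof}

\subsection{Recovering a greedy tree from a modified sample}\label{sec:rec}

Here and in Section \ref{sec:local}, $N=2n$ labelled points are fixed and identified with their indices in $[N]=\{1,\dots,N\}$. Boxes, and hence nodes, are identified with the sets of points they contain. Two thresholds that cut a node in the same way are also identified. We fix a label $c$, call the points with this label \emph{$c$-points}, and fix a set $D$ of $c$-points.

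The learning sample is a uniformly chosen subset $J\subset[N]$ of size $n$. For $S\subset[N]$ put $\sigma(S)=|S\cap J|-|S\setminus J|$. Let $\Omega_1$ be the set of those $J$ for which
\begin{equation}\label{omega1}
|\sigma(t)|\le L\sqrt{|t|}\quad\text{and}\quad|\sigma(t\cap D)|\le L\sqrt{|t\cap D|}\qquad\text{for every box }t.
\end{equation}
Hoeffding's inequality for a uniform subset of $[N]$, together with $2^N\le(N+1)\binom Nn$, gives
$$\mathbb P(J\notin\Omega_1)\le4(N+1)e^{L-L^2/2}\le e^{-L^2/4}.$$
If $J\in\Omega_1$, a box that does not meet $J$ has at most $L^2$ points.

Fix $M\ge1$ and put $\kappa_M=\min\{\log(LM),\,d\log L\}$. For a leaf $v$ write $m_v=|v\cap D|$. A \emph{configuration} consists of
\begin{itemize}
\item a sample $J\in\Omega_1$;
\item a tree $T$ that is greedy for $J$, has any box as its root, and has $k\le2L$ leaves;
\item for each leaf $v$, a set $F_v\subset v\cap D$ such that, if $F_v\neq\emptyset$, then $m_v\le M$ and
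\begin{equation}\label{spread}
|F_v\cap S|\le\frac{L\,|S\cap v\cap D|}{\sqrt{m_v}}+2L\qquad\text{for every box }S.
\end{equation}
\end{itemize}
Its \emph{modified sample} is $J'=J\triangle F$, where $F=\bigcup_vF_v$. Its \emph{skeleton} consists of the shape of $T$, the coordinate of each split, and the integers $\delta_v=|F_v\cap J|-|F_v\cap J'|$. The thresholds are not part of the skeleton.

\begin{lemma}\label{lem:list}
There is a family $\Omega_2$ containing all but at most $2^Ne^{-L^3/2}$ subsets of $[N]$ with the following property. Given a root, a skeleton with $k\le 2L$ leaves and $J'\in\Omega_2$, at most $\exp(C\kappa_Mk)$ trees occur in configurations with this root, this skeleton and this modified sample.
\end{lemma}

\begin{proof}
We rebuild $T$ from the root downwards and count the choices made. Suppose that an internal node $t$ is known. Its coordinate $j$ is given by the skeleton, and we must find its threshold $s$.

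If the gain at $t$ is zero, the tie-breaking rule implies that all the points of $J\cap t_s$ have the same value of $x^j$. The points of $t_s$ below this value form a box that does not meet $J$, and so do those above it. This leaves at most $(L^2+1)^2$ possibilities for $s$. From now on the gain at $t$ is positive.

\smallskip\noindent\emph{Step 1: scores.} Order the $m$ $c$-points of $t$ by coordinate $j$, breaking ties by index. Let $W(r)$ be the number of points of $J'$ among the first $r$, and let $r(u)$ be the number of $c$-points in $t_u$. Let $B$ and $b_u$ be the numbers of $c$-points of $J$ in $t$ and in $t_u$. Let $A$ and $a_u$ be the corresponding numbers for the other label. The numbers $A$ and $a_u$ are known, because $J$ and $J'$ agree on that label. So are
$$B=W(m)+\sum_{v\text{ below }t}\delta_v\qquad\text{and}\qquad\Delta=\sum_{v\text{ below the left child of }t}\delta_v,$$
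where a node counts as being below itself. Let $S_u=t_u\triangle t_s$ be the \emph{slab} between $u$ and $s$. It is a box with $|r(u)-r(s)|$ $c$-points, and
\begin{equation}\label{shift}
|b_u-W(r(u))-\Delta|\le|F\cap S_u|.
\end{equation}

Let $G_u(b)$ be the gain \eqref{gain} at $(a_u,b)$, for $b\in\{0,\dots,B\}$. On this set, $G_s$ has an affine minorant that touches it at $b_s$ and whose slope has absolute value in $[n^{-3},n]$. To see this, let $\pi\ne\pi'$ be the proportions of the other label in the left and right children; then $|\pi-\pi'|\ge n^{-2}$ and $\pi+\pi'\ge n^{-1}$. For the Gini index, the tangent has slope $\pi'^2-\pi^2$. For the entropy, if $0<b_s<B$, the tangent has slope $\log\frac{1-\pi}{1-\pi'}$, whose absolute value lies in $[n^{-2},\log n]$. If $b_s$ is $0$ or $B$, the slope $-n$ or $n$ is suitable, since $0\le G_s\le n$.

Specify an interval $\Lambda=\pm[\lambda,2\lambda]$ that contains this slope, with $\lambda$ a power of two. There are at most $L^2$ choices. For real $b$ define
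$$\underline G_u(b)=\sup_{\tau\in\Lambda}\ \min_{b'\in\{0,\dots,B\}}\big\{G_u(b')+\tau(b-b')\big\}.$$
Then $\underline G_u\le G_u$ on $\{0,\dots,B\}$, $\underline G_s(b_s)=G_s(b_s)$, and all the difference quotients of $\underline G_u$ belong to $\Lambda$. For $r$ of the form $r(u)$, put
$$\varphi_r(b)=\lambda^{-1}\max_{u:\,r(u)=r}\underline G_u(b+\Delta),\qquad Z(r)=\varphi_r(W(r)).$$
The greedy property gives $\underline G_u(b_u)\le G_u(b_u)\le G_s(b_s)=\underline G_s(b_s)\le\lambda Z(r(s))$. Together with \eqref{shift}, this yields
\begin{equation}\label{near}
Z(r(u))\le Z(r(s))+2|F\cap S_u|\qquad\text{for all }u,
\end{equation}
because $F\cap S_u$ depends on $u$ only through $r(u)$.

We can now define $\Omega_2$. It is the family of the sets $J'$ for which the conclusion of Lemma \ref{lem:peak} holds for $Z$ restricted to any interval of $\{0,\dots,N\}$, for all boxes $t$, all $j$ and $\Lambda$, and all integers $0\le B\le N$, $|\Delta|\le N$ and $L^{12}\le\ell\le N$. There are at most $e^{5L}$ choices of these parameters. Fix one, let $J'$ be uniform among all the subsets of $[N]$, and condition on its points with the other label. The $\varphi_r$ are then deterministic and $W$ is a Bernoulli$(1/2)$ walk. By Lemma \ref{lem:peak}, the proportion of sets outside $\Omega_2$ is at most $2e^{5L-L^3}\le e^{-L^3/2}$.

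\smallskip\noindent\emph{Step 2: good and bad levels.} A leaf $v$ below $t$ with $F_v\ne\emptyset$ is \emph{close to $t$} if it meets a slab $S_u$ that has at most $Qm_v$ $c$-points. An integer $i\ge1$ is a \emph{bad level} for $t$ if $Q^{i-1}\le m_v\le Q^{i+2}$ for some leaf $v$ close to $t$, and a \emph{good level} otherwise.

Let $i$ be good, let $x\in[Q^i,Q^{i+1}]$, and let $S_u$ have at most $x$ $c$-points. Consider a leaf $v$ below $t$ with $F_v\ne\emptyset$. If $m_v/Q\le x\le Qm_v$, then $v$ is not close to $t$, so it does not meet $S_u$. Otherwise \eqref{spread} gives
$$|F_v\cap S_u|\le\frac{L\min(x,m_v)}{\sqrt{m_v}}+2L\le3L\sqrt{x/Q}.$$
Summing over at most $2L$ leaves, we obtain
\begin{equation}\label{good}
2|F\cap S_u|\le12L^{-7}\sqrt x\le\zeta\sqrt x-2.
\end{equation}

\smallskip\noindent\emph{Step 3: locating the split.} Let $\nu_t=\min\{r(s),m-r(s)\}$, and let $i_t$ be the least $i\ge1$ with $\nu_t<Q^i$. Say that we are at \emph{stage $i$} when $r(s)$ is known to lie in an interval of $Q^i$ integers. Specifying $i_t$ and the smaller side brings us to stage $i_t$. At stage $i+1\ge2$ we make one of two moves.
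\begin{itemize}
\item If level $i$ is bad, one choice among $Q$ brings us to stage $i$.
\item Otherwise, let $i'\ge1$ be the least integer such that the levels $i',\dots,i$ are all good. By \eqref{near} and \eqref{good}, $r(s)$ is a peak of $Z$ on the current interval, with $\ell=Q^{i'}\le\nu_t\le N$. Since $J'\in\Omega_2$, specifying $i'$ and making one choice among $L^{20}$ brings us to stage $i'$.
\end{itemize}
At stage $1$, one choice among $Q$ gives $r(s)$, and hence $b_s=W(r(s))+\Delta$.

The gains $G_u(b_s)$ of the thresholds with $r(u)=r(s)$ are now known. Let $u_0\le s$ be the first of these thresholds that maximizes the gain. By the tie-breaking rule, $S_{u_0}$ does not meet $J$. At most $L^2+1$ possibilities remain for $s$.

Let $\beta_t$ be the number of bad levels in $\{1,\dots,i_t-1\}$, with $\beta_t=0$ if the gain is zero. The threshold has been found in at most $2\beta_t+4$ moves. Each move, including the announcement of its type, is one choice among at most $L^{22}$. It remains to prove that
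\begin{equation}\label{beta}
\sum_t\beta_t\le k\min\Big\{1+\frac{\log M}{\log Q},\ 4+8d\Big\}.
\end{equation}

\smallskip\noindent\emph{Step 4: counting the bad levels.} A bad level satisfies $Q^{i-1}\le M$, which gives the first bound. For the second, set aside the four levels $i_t-4,\dots,i_t-1$. A bad level $i\le i_t-5$ is caused by a leaf $v$ such that
\begin{equation}\label{charge}
v\text{ is close to }t\qquad\text{and}\qquad Qm_v<\nu_t,
\end{equation}
since $Qm_v\le Q^{i+3}<Q^{i_t-1}\le\nu_t$. Each pair $(v,t)$ causes at most four bad levels.

A given leaf $v$ satisfies \eqref{charge} for at most $2d$ nodes. Otherwise two of them, $t$ and a descendant $t'$, would be split along the same coordinate with $v$ on the same side, say the left. Some slab $t\cap\{u<x^j\le s\}$ with at most $Qm_v$ $c$-points contains a point of $v$. Every point of the right child of $t'$ lies in $t_s$ and has a larger $j$-th coordinate than this point. So that child is contained in the slab, and $\nu_{t'}\le Qm_v$, which contradicts \eqref{charge}. This proves \eqref{beta}.
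\end{proof}

\subsection{Local bound for small greedy trees}\label{sec:local}

For a leaf $v$ write $\sigma_v=\sigma(v\cap D)$, and let
$$\chi_M(T)=\sum_{v\in\Tf:\ 1\le m_v\le M}\frac{\sigma_v^2}{m_v}.$$

\begin{lemma}\label{lem:switch}
There is an absolute constant $C_0$ with the following property. Fix a box $t_0$, an integer $k\le2L$ and $y\ge0$. Let $E$ be the set of the $J\in\Omega_1$ for which some greedy tree with root $t_0$ and $k$ leaves satisfies $\chi_M(T)\ge y$. Then
$$\mathbb P(J\in E)\le\exp(C_0\kappa_Mk-y/11).$$
\end{lemma}

\begin{proof}
For each $J\in E$ choose one such tree $T$. Call a leaf \emph{active} if $m_v\le M$ and $|\sigma_v|\ge4$. Since $\sigma_v^2/m_v\le|\sigma_v|$, the active leaves contribute at least $y-4k$ to $\chi_M(T)$. For the other leaves take $F_v=\emptyset$.

For an active leaf, let $|\delta_v|$ be the power of two in $(|\sigma_v|/8,|\sigma_v|/4]$. The larger of the sets $v\cap D\cap J$ and $(v\cap D)\setminus J$ has $w_v=(m_v+|\sigma_v|)/2$ points. Draw $F_v$ uniformly among its subsets of size $|\delta_v|$, independently over the leaves. Then $\delta_v$ has the sign of $\sigma_v$.

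For a box $S$, the variable $|F_v\cap S|$ is hypergeometric. By \eqref{omega1}, its mean is at most $\mu=L|S\cap v\cap D|/(2\sqrt{m_v})$. Comparison with sampling with replacement \cite[Theorem 4]{Hoe} gives $\E[e^{|F_v\cap S|}]\le e^{2\mu}$, so the variable exceeds $2\mu+2L$ with probability at most $e^{-2L}$. Hence \eqref{spread} holds for all leaves with probability at least $1-2Le^{-L}\ge1/2$. When it does, we have a configuration. Give it a weight equal to the probability of the draw. The total weight is then at least $|E|/2$.

Now fix $T$, $(\delta_v)$ and $J'$. They determine the numbers $\sigma_v$ and $w_v$. The set $F_v$ is contained in a known set of $w_v-|\sigma_v|+|\delta_v|$ points, and the $F_v$ determine $J$. The total weight of the configurations with these values of $T$, $(\delta_v)$ and $J'$ is therefore at most
$$\prod_{v\text{ active}}\frac{\binom{w_v-|\sigma_v|+|\delta_v|}{|\delta_v|}}{\binom{w_v}{|\delta_v|}}
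\le\prod_{v\text{ active}}\Big(1-\frac{|\sigma_v|-|\delta_v|}{w_v}\Big)^{|\delta_v|}
\le\prod_{v\text{ active}}e^{-\frac{3\sigma_v^2}{32m_v}}\le e^{-(y-4k)/11}.$$

There are at most $(4d(2L+1))^k\le L^{3k}$ skeletons. A skeleton determines $|J'|$, so it is compatible with at most $\binom Nn$ sets $J'$. Each $J'\in\Omega_2$ goes with at most $e^{C\kappa_Mk}$ trees by Lemma \ref{lem:list}, and any other $J'$ with at most $(N+1)^k\le e^{2L^2}$ trees. Consequently
$$\frac{|E|}2\le e^{-(y-4k)/11}L^{3k}\left[\binom Nn e^{C\kappa_Mk}+2^Ne^{2L^2-L^3/2}\right].$$
The last term in the brackets is at most $\binom Nn$, and $\kappa_M\ge\log L$. The lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{th:dev}}

\noindent\emph{From small trees to all trees.} We keep the fixed points of Section \ref{sec:rec}, and put $\omega=11(C_0\kappa_M+5)$. Let $\Omega_3$ be the event that $\chi_M(T)\le\omega|\Tf|$ for every greedy tree with $L<|\Tf|\le2L$, whatever its root. Such trees are large enough to pay for a union bound over the root: by Lemma \ref{lem:switch},
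$$\mathbb P(\Omega_1\setminus\Omega_3)\le e^L\cdot L\,e^{-5L}\le e^{-3L}.$$
Let $\Xi$ be the maximum of $(\chi_M(T)-\omega|\Tf|)_+$ over the greedy trees with root $[N]$ and at most $2L$ leaves. The same lemma gives
$$\E[\Xi\one_{\Omega_1}]\le\sum_{k\ge1}\int_0^\infty e^{-5k-y/11}\,dy<\frac1{10}.$$

Let $T$ be any greedy tree with root $[N]$ and at least one split. We divide its internal nodes into connected groups. Take a deepest node whose subtree has at least $L$ ungrouped internal nodes, group these nodes, and repeat. Each group has between $L$ and $2L-1$ nodes. Fewer than $L$ nodes are left at the end; if there are any, they form a last group, which contains the root.

A group of $g$ nodes, with their children, is a greedy tree with $g+1\le2g$ leaves. Every leaf of $T$ is a leaf of one of these trees, and the terms of $\chi_M$ are nonnegative. On $\Omega_1\cap\Omega_3$ we therefore have
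$$\chi_M(T)\le2\omega|\Tf|+\Xi.$$
This also holds if $T$ has no split. Since $\chi_M\le N\le e^{L/2}$ in all cases,
\begin{equation}\label{trans}
\E\Big[\max_{T\text{ greedy, with root }[N]}\big(\chi_M(T)-C\kappa_M|\Tf|\big)_+\Big]\le\frac12 .
\end{equation}

\smallskip\noindent\emph{From a fixed set of points to the distribution $\PP$.} We use the classical symmetrization of Vapnik and Chervonenkis. Add to $\Ll$ an independent sample of size $n$, with frequencies $\hat p'_v$. The summands of $H$ and $\Phi_\gamma$ are convex functions of $p_v$. By Jensen's inequality, conditionally on $\Ll$ and $\Tm$, replacing $p_v$ by $\hat p'_v$ can only increase the expectations in $(i)$ and $(ii)$. We then extend the maxima to all the trees that are greedy for $\Ll$. By exchangeability, we may condition on the $2n$ points and let $\Ll$ be a uniform subset $J$ of size $n$. The set $D$ of Section \ref{sec:rec} is the set of the points with label $c$ that fall in the given Borel set. Thus
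$$m_v=n(\hat p_v+\hat p'_v),\qquad\sigma_v=n(\hat p_v-\hat p'_v).$$

Since $n(\sqrt{\hat p_v}-\sqrt{\hat p'_v})^2\le\sigma_v^2/m_v$, assertion $(i)$ follows from \eqref{trans} with $M=N$.

For $(ii)$, the summand is $\gamma(|\sigma_v|-\gamma m_v)_+\le\sigma_v^2/m_v$. On $\Omega_1$ it vanishes when $m_v>L^2/\gamma^2$. Outside $\Omega_1$ the sum is at most $N$, which contributes less than $1/2$ to the expectation. We apply \eqref{trans} with $M=L^2/\gamma^2$, for which $\kappa_M\le C\kappa(\gamma)$.

\smallskip\noindent\emph{Gaussian regression.} Here $N=M=n$, all the points are $c$-points, $D=[N]$, and $\sigma(S)=\sum_{i\in S}\xi_i$. Then $nH=\chi_M$. The event $\Omega_1$ is again defined by \eqref{omega1}, and fails with probability at most $e^{-L^2/4}$. Three parts of the proof change.

First, choose the active leaves and the $\delta_v$ as in Lemma \ref{lem:switch}, and let the modified noise be
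$$\xi'=\xi-\sum_v\frac{\delta_v}{m_v}\one_v .$$
The quantity $|F_v\cap S|$ is replaced everywhere by $|\delta_v|\,|S\cap v|/m_v$, which satisfies \eqref{spread} on $\Omega_1$. For fixed $T$ and $(\delta_v)$ the modification is a translation, and the density at $\xi$ divided by the density at $\xi'$ is
$$\prod_{v\text{ active}}\exp\Big\{-\frac{|\delta_v|(2|\sigma_v|-|\delta_v|)}{2m_v}\Big\}\le e^{-(y-4k)/11}.$$
So the probability in Lemma \ref{lem:switch} is at most $e^{-(y-4k)/11}$ times the expected number of pairs $(T,(\delta_v))$ that are compatible with a standard Gaussian vector $\xi'$.

Second, we bound this number as in Lemma \ref{lem:list}, with new scores. In the node $t$, let $W(r)$, $\bar Y(r)$ and $\bar\eta(r)$ be the sums of $\xi'_i$, $Y_i$ and $\eta(X_i)$ over the first $r$ points. Put $e_r=\sqrt{m/(r(m-r))}\in[n^{-1/2},2]$. For some sign $\varsigma$, the greedy split maximizes $\varsigma e_r(\bar Y(r)-r\bar Y(m)/m)$. Specify $\varsigma$ and a power of two $\lambda$ with $e_{r(s)}\in[\lambda,2\lambda]$, and keep only the positions with $e_r\in[\lambda,2\lambda]$. Let $B$ be the integer nearest to $\sigma(t)$, which is known from $\xi'$ and the skeleton. Take
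$$\varphi_r(b)=\varsigma\,\frac{e_r}\lambda\Big(b+\Delta+\bar\eta(r)-\frac rm\big(B+\bar\eta(m)\big)\Big).$$
Rounding changes each score by at most $1$, so \eqref{near} holds with an extra term $2$. Inequality \eqref{good} leaves room for it. The integers $B$ and $\Delta$ are at most $L^2N$ in absolute value, so there are still at most $e^{5L}$ choices of the parameters. The Gaussian case of Lemma \ref{lem:peak} therefore provides a set $\Omega_2$ of probability at least $1-e^{-L^3/2}$. Steps 2 to 4 apply as written, except that $r(s)$ now determines the split and zero gains need no separate treatment. Lemma \ref{lem:switch} follows.

Third, in the derivation of \eqref{trans}, the bound $\chi_M\le N$ outside $\Omega_1\cap\Omega_3$ is replaced by $\chi_M\le\sum_i\xi_i^2$. By the Cauchy--Schwarz inequality, this event contributes at most $2N(2e^{-3L})^{1/2}<1/10$. \qed

\subsection{Proof of Proposition \ref{pr:prune}}

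Put $\gamma=\theta h/4$, so that $\kappa(\gamma)\le3\kappa(\theta h)$. Let $\Phi(T)$ be the sum of the four quantities $\Phi_\gamma(T)$ obtained for $D=\{f^*=0\}$ or $\{f^*=1\}$ and $c=0$ or $1$. By Theorem \ref{th:dev}$(ii)$, there is $\Upsilon\ge0$ with $\E[\Upsilon]\le4$ such that
$$n\gamma\,\Phi(T)\le4C_1\kappa(\gamma)|\Tf|+\Upsilon\qquad\text{for all }T\preceq\Tm.$$

Let $f\in\F_T$. The event $\{f(X)\ne f^*(X)\}$ is a disjoint union of some of the cells $\{X\in v\cap D,\,Y=c\}$ that enter $\Phi(T)$. On each of them, $\one_{f(X)\ne Y}-\one_{f^*(X)\ne Y}$ is constant. The sum $\Sigma$ of $|\hat p_v-p_v|$ over these cells satisfies
$$\Sigma\le\gamma\big(2\PP(f(X)\ne f^*(X))+\Sigma\big)+\Phi(T).$$
Hence $\Sigma\le\theta h\,\PP(f(X)\ne f^*(X))+2\Phi(T)$. By \eqref{margin} and the condition on $\alpha$,
$$\big|\PP_n(f)-\PP_n(f^*)-l(f^*,f)\big|\le\theta\,l(f^*,f)+\theta h\psi(h)+\alpha\frac{|\Tf|}n+\frac{8\Upsilon}{\theta hn}.$$
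Apply this to $\hat f_{T_\alpha}$ and to $f$, and use $\PP_n(\hat f_{T_\alpha})+\alpha|\Tf_\alpha|/n\le\PP_n(f)+\alpha|\Tf|/n$. \qed

\subsection{Proof of Proposition \ref{pr:erm}}

On the line, a tree classifier is a step function, and its minimal number of leaves is its number of intervals of constancy. Cut the ordered sample into $\lfloor n/r\rfloor$ blocks of $r$ consecutive observations. Each block has only labels $1$ with probability $4^{-r}$, independently of the $X_i$.

In such a block, $\check f_\alpha$ equals $1$ at some observation. Otherwise, predicting $1$ on the block would remove $r>2\alpha$ errors and add at most two leaves. Moreover, every maximal interval on which $\check f_\alpha=1$ contains at least two observations. Otherwise, predicting $0$ there would add at most one error and remove a leaf.

So $\check f_\alpha=1$ on one of the $r+1$ spacings adjacent to the observations of the block. Each spacing is adjacent to at most two blocks, and the smallest of $r+1$ given uniform spacings has mean $1/((r+1)(n+1))$. Since $l(f^*,f)=\PP(f(X)=1)/2$,
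$$\E\big[l(f^*,\check f_\alpha)\big]\ge\frac14\,\frac{\lfloor n/r\rfloor\,4^{-r}}{(r+1)(n+1)}\ge\frac{4^{-r}}{8r(r+1)}.$$
\qed

\subsection{Proof of Theorem \ref{th:quad}}

Write $\hat T=T^q_\alpha$ and $\hat g=\hat\eta_{\hat T}$. Let $T\preceq\Tm$, and let $g$ be the projection of $\eta$ on $\mathcal G_T$. Let $k$ and $\hat k$ be the numbers of leaves of $T$ and $\hat T$. The union $T'$ of these two trees is a pruned subtree of $\Tm$ with at most $k+\hat k$ leaves, and $g,\hat g\in\mathcal G_{T'}$.

For class probabilities, let $H$ be the sum of the two quantities $H(T')$ obtained for $D=\R^d$ and $c=0,1$. On each cell $\{X\in v,\,Y=c\}$, with $v$ a leaf of $T'$, the function $(Y-\hat g)^2-(Y-g)^2$ is constant and bounded in absolute value by $2|\hat g-g|\le2$. Also $|\hat p-p|\le x^2+2x\sqrt p$ for $x=|\sqrt{\hat p}-\sqrt p|$. By the Cauchy--Schwarz inequality, the empirical mean of this function differs from $\|\hat g-\eta\|^2-\|g-\eta\|^2$ by at most
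$$2H+4\sqrt H\,\|\hat g-g\|.$$
In Gaussian regression, let $H=H(T')$. The same difference is then $2n^{-1}|\sum_i\xi_i(\hat g-g)(X_i)|\le2\sqrt H\,\|\hat g-g\|$.

In both cases, the definition of $\hat T$, the triangle inequality and the bound $4\sqrt H\,x\le\theta x^2+4H/\theta$ give
$$(1-\theta)\|\hat g-\eta\|^2\le(1+\theta)\|g-\eta\|^2+\frac{9H}\theta+\alpha\,\frac{k-\hat k}n .$$
By Theorem \ref{th:dev}$(i)$, $nH\le2C_1\kappa(0)(k+\hat k)+\Upsilon$, where $\Upsilon$ does not depend on $T$ and $\E[\Upsilon]\le2$. The result follows. \qed

\subsection{Proof of Theorem \ref{th:low}}

Put $w=n/(2k)$, $R=\lfloor\sqrt w\rfloor$, $z^2=\log\log n$, $\Delta=1/(4k)$ and $\vartheta^2=z^2/(200w)$. Let $X^1$ be uniform on $\{1,\dots,2k\}$, and call $\{X^1=i\}$ column $i$.
\begin{itemize}
\item In an odd column, $X^2$ is uniform on $R$ points of $(0,1)$, the same for all odd columns, and $\eta=1/4+i\Delta$.
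\item In an even column, $X^2$ is uniform on $\{0,1\}$, and $\eta=1/4+i\Delta+(2X^2-1)\vartheta$.
\end{itemize}
The gain of a split is its decrease of the residual sum of squares. It equals the size of the node times $\pi(1-\pi)$ times the squared difference between the two sample means, where $\pi$ is the proportion of observations sent to the left.

By Chernoff's and Hoeffding's inequalities and a union bound, two properties hold with probability tending to $1$. The frequency of every atom of $X$ is $1+o(1)$ times its probability. In every box of probability at least $1/(4k)$, the sample mean of $Y$ is within $O(\sqrt{k\log n/n})=o(\Delta)$ of the true mean. Note also that $\vartheta=o(\Delta)$.

\smallskip\noindent\emph{The columns are nodes.} Consider a node made of $b\ge2$ consecutive columns. The most balanced split on $X^1$ has a gain per observation of at least $(2/9-o(1))\Delta^2$. A split on $X^2$ puts half of each even column on each side, and divides all the odd columns in the same proportions. The averages of $\eta$ over the even and over the odd columns are equal if $b$ is odd. If $b$ is even they differ by $\Delta$, and the even columns have a weight in $[1/3,1]$ on each side. So this split has a gain per observation of at most $(1/9+o(1))\Delta^2$. The node is therefore split on $X^1$, with a gain of order at least $n/k^3\ge n^{2/5}$. All the columns are thus nodes of $\Tm$.

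\smallskip\noindent\emph{Odd columns.} Condition on the $X_i$, and consider in an odd column the blocks of atoms with ranks in $(2^{j-1},2^j]$, for $2\le2^j\le R/2$. Their number is of order $\log n$, and the centered sums of the labels over them are independent. By the Berry--Esseen inequality, for large $n$, each sum exceeds $z$ standard deviations with probability at least $(\log n)^{-2/3}$. So one of them does with probability $1-o(1)$.

The labels have variance at least $3/16$. Hence one of the two initial segments that delimit this block has $n'$ observations and a centered sum $S'$ with $|S'|\ge z\sqrt{n'}/8$. If the column has $n''$ observations and centered sum $S''$, the square root of the gain of the corresponding split is at least $|S'|/\sqrt{n'}-|S''|/\sqrt{n''}$. The gain of the column is therefore at least $z^2/100$ with probability $1-o(1)$, uniformly over the columns.

\smallskip\noindent\emph{Even columns.} An even column has only one possible split, and its children are leaves. The gain is $(1+o_P(1))w\vartheta^2$, which is less than $z^2/100$ with probability $1-o(1)$. The even columns are impure, so they are all split in $\Tm$. This gives the subtree with $3k$ leaves.

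\smallskip\noindent\emph{Conclusion.} By Markov's inequality, with probability tending to $1$, at least half of the odd columns and half of the even columns satisfy these bounds on the gain.

Let $\alpha<z^2/100$. No leaf of $T^q_\alpha$ has in $\Tm$ a split with gain above $\alpha$, so $k/2$ odd columns with gain at least $z^2/100$ are split. On each of them, $\sum_i(\hat\eta_{T^q_\alpha}-\eta)^2(X_i)$ is at least this gain, by Jensen's inequality. Since the probabilities of the atoms are at least half their frequencies, the loss is at least $kz^2/(400n)$.

Let $\alpha\ge z^2/100$. Then $k/2$ even columns are not split, and the loss is at least $\vartheta^2/4=kz^2/(400n)$. \qed

\subsection{Proof of Proposition \ref{pr:test}}

Condition on $\Ll$ and put $\lambda=\theta h$. For one of the $K$ candidates $f$, let $g=\one_{f(X)\ne Y}-\one_{f^*(X)\ne Y}$, and let $\bar g$ be its mean on the test sample. Since $e^x\le1+x+x^2$ for $|x|\le1$,
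$$\E\exp\Big\{n_t\lambda\Big(\pm\big(\bar g-l(f^*,f)\big)-\lambda\,\PP(f(X)\ne f^*(X))\Big)\Big\}\le1 .$$
The maximum $\Xi$ of these $2K$ exponents therefore has expectation at most $\log(2K)$. By \eqref{margin}, every candidate satisfies
$$|\bar g-l(f^*,f)|\le\theta\,l(f^*,f)+\theta h\psi(h)+\frac{\Xi}{\theta hn_t}.$$
Apply this to $\tilde f$, which minimizes $\bar g$, and to the candidate with the smallest loss. \qed

\subsection{Proof of Theorem \ref{th:main}}

Take $\theta=\eps/8$, so that $\big(\frac{1+\theta}{1-\theta}\big)^2\le1+\eps$ and $\kappa(\theta h)\le4\kappa(\eps h)$. Let $\alpha$ be the smallest power of two allowed by Proposition \ref{pr:prune}. The classifier $\hat f_{T_\alpha}$ is one of the candidates of Proposition \ref{pr:test}. Combine the two propositions and take expectations. The term $\E[\Upsilon]/(\theta hn)$ is absorbed in the minimum, because $\kappa(\eps h)|\Tf|\ge1$. \qed

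\end{document}
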